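\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\State}{\mathsf{state}}
\newcommand{\Start}{\mathit{start}}
\newcommand{\End}{\mathsf{end}}
\newcommand{\Ret}{\mathsf{ret}}
\newcommand{\Chk}{\mathsf{chk}}
\newcommand{\Or}{\mathsf{or}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\STATE}{\mathit{state}}
\newcommand{\BOOL}{\mathit{bool}}
\newcommand{\INT}{\mathit{int}}
\newcommand{\Add}{\mathit{Add}}
\newcommand{\Call}{\mathbf{call}\ }
\newcommand{\Prec}{P_{\mathit{rec}}}
\newcommand{\nf}{{\downarrow}}
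\newcommand{\RI}{\vdash_{\mathit{RI}}}
\newcommand{\Con}[1]{\ [\,#1\,]}
\newcommand{\Expansion}{\textsc{Expansion}}
\newcommand{\CaseSplitting}{\textsc{CaseSplitting}}
\newcommand{\Simplification}{\textsc{Simplification}}
\newcommand{\Deletion}{\textsc{Deletion}}
\newcommand{\Generalization}{\textsc{Generalization}}

\title{Transforming Proof Tableaux with Procedure Calls into Rewriting Induction:
Lower Bounds for Width One and a Transformation of Width Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mizutani and Nishida transform Hoare proof tableaux of \emph{while} programs
into inference sequences of rewriting induction. Their sequences have
\emph{width one}: no side of an equation contains two program configurations.
In this paper, we show that this cannot be maintained for programs with
procedure calls, where calls are converted to nested terms. We allow arbitrary
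lemma equations of width one, arbitrary termination arguments, and auxiliary
Boolean symbols that test final states by constraints. Over every extension of
linear integer arithmetic with decidable constraint satisfiability, a fixed
recursive program with a linear-arithmetic tableau has no valid sequence of
width one, and a non-recursive program with a tableau of $O(k)$ lines needs
$\Theta(2^k)$ steps. We also show that width two suffices. Tableaux with
contracts for mutually recursive procedures yield sequences of width two and
linear length, which are valid whenever the rewrite system of the program
terminates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\emph{Rewriting induction} (RI)~\cite{Red90} proves inductive theorems of a
rewrite system by orienting the equations under consideration and using them as
induction hypotheses. Its version for \emph{logically constrained term rewriting
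systems} (LCTRSs)~\cite{KN13,FKN17} is a method for verifying imperative
programs: rewrite rules describe the control flow, and a constraint solver
handles the data.

Mizutani and Nishida~\cite{MN18} connected this method with Hoare logic. From a
proof tableau for a \emph{while} program $P$, they construct an inference
sequence of RI of linear length. The construction takes its constraints from
the tableau, and its result is valid as soon as the LCTRS $\cR_P$ of the program
terminates. Each of its hypotheses says that a single configuration leads to the
post-condition.

The next class of programs to consider is that with procedures. Hoare logic
verifies a procedure once against a \emph{contract}, which may say very little
about the result, and uses the contract at every call~\cite{Hoa71,Apt81}. An
induction hypothesis of RI, in contrast, replaces a term by an equal one. This
difficulty is known from inequalities. As reported in~\cite{NNK26}, Nagao and
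Nishida~\cite{NN18} set aside the encoding $\mathsf{geq}(s,t)\approx\true$
because the outer symbol obstructs the intended simplifications. They extended RI
to inequalities instead, and Nishida, Nishie, and Kojima~\cite{NNK26} recently
extended it to existentially quantified equations. One may ask whether
well-chosen lemma equations would remove the obstruction within ordinary RI.

In this paper, we answer this question for contracts in terms of the
\emph{width} of an inference sequence, the largest number of configurations on
one side of an equation. The sequences of~\cite{MN18} have width one, as does
any lemma equating two configurations or the outcomes of checking them. We
convert calls to nested terms, and we admit auxiliary Boolean symbols whose
tests on final states are expressible by constraints
(Definition~\ref{def:checking}). We prove the following.
\begin{enumerate}
\item Over every integer theory with decidable constraint satisfiability, a
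fixed recursive program has a terminating LCTRS and a tableau in linear
arithmetic, but no valid sequence of width one.
\item Over the same theories, there are non-recursive programs with tableaux of
$O(k)$ lines for which every valid sequence of width one has at least $2^{k-1}$
steps. This is tight up to a constant factor.
\item Over every integer theory, tableaux with contracts can be transformed
into sequences of width two and linear length, which are valid if $\cR_P$
terminates. The inference rules of~\cite{MN18} suffice.
\end{enumerate}
The first two results hold for all choices of lemma equations and
generalizations, however termination of the hypotheses is proved. Their
conclusions also hold in an arbitrary integer theory, even one with
multiplication, once a suitable unary function symbol is added and used in the
programs.

Some of the ingredients are familiar. Summation loops are a standard source of
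relations outside linear arithmetic (see, e.g.,~\cite{Sho18}), and the contrast
between enumerating call stacks and summarizing procedures goes back
to~\cite{SP81}. Hetzl and Vierling~\cite{HV21} proved unprovability results for
another form of automated induction, clause set cycles. In our examples the
invariants and contracts are trivial, and the work lies in showing that no
equational lemma of width one can play the role of a contract.

The contribution of this paper is thus a limit on the transformation
of~\cite{MN18}, together with the least width at which the limit disappears.

Sections~\ref{sec:prelim}, \ref{sec:hoare}, and~\ref{sec:ri} introduce programs,
tableaux, and RI. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:upper} gives the transformation of width two.
Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Preliminaries}
\label{sec:prelim}

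In this section, we fix notation for LCTRSs and add procedure calls to the
conversion of~\cite{MN18}. For general notions of rewriting, see~\cite{BN98}.

\subsection{Logically Constrained Term Rewriting Systems}

An (integer) \emph{theory} has the sorts $\INT$ and $\BOOL$. It contains the
integer and Boolean \emph{values}, the Boolean connectives, equality, $+$, $-$,
and $<$. It may contain countably many further interpreted symbols, all of whose
arguments are integers. A \emph{constraint} is a term of sort $\BOOL$ built from
theory symbols and variables. A substitution \emph{respects} a constraint if it
maps its variables to values and makes it true. A relation is
\emph{$\exists$-definable} if it is defined by an existentially quantified
constraint, and a function is $\exists$-definable if its graph is.

An LCTRS $\cR$ consists of rules $\ell\to r\Con{\chi}$. A substitution respects
such a rule if it respects $\chi$ and maps the variables of $r$ that are not in
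$\ell$ to values. The relation $\to_\cR$ applies rules under such substitutions.
It also includes \emph{calculations}, which evaluate a theory symbol applied to
values. We call $\cR$ \emph{quasi-reductive} if all its ground normal forms are
constructor terms. Orthogonal LCTRSs are confluent~\cite{KN13}.

A constrained term $s\Con{\varphi}$ is rewritten as in~\cite{FKN17}: the
variables that the rule requires to be values are mapped to values or to
variables of $\varphi$, and $\varphi$ must imply the instantiated constraint of
the rule. Before and after a step, the constrained term may be replaced by one
with the same instances. In particular, the value of a theory term over the
variables of $\varphi$ can be named by a fresh variable.

\subsection{Converting Programs with Procedures to LCTRSs}

A \emph{program} $P$ is a finite set of parameterless procedures over global
integer variables $\vec x$, one of which is the main procedure. Each body is a
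non-empty \emph{while} program that may contain commands $\Call q$. Mutual
recursion is allowed.

Every line $j$ has a symbol $\State_j$ with integer arguments and result sort
$\STATE$. Every body ends with a blank \emph{last line}, for which $\State_j$
stands for one common constructor $\End$. We write $\Start_q$ for the symbol of
the first line of $q$, and $\Start$ for that of the main procedure.

The LCTRS $\cR_P$ is obtained as follows. As in~\cite{MN18}, every edge
$j\to j'$ of the control flow graph that does not leave a call gives a rule
\begin{equation}
\State_j(\vec x)\to\State_{j'}(\vec e)\Con{\chi}.
\label{eq:edge}
\end{equation}
For an assignment, $\vec e$ is the updated tuple, and otherwise it is $\vec x$.
For the head of an ``if'' or ``while'' statement, $\chi$ is the test or its
negation, and otherwise it is $\true$. A command $\Call q$ on line $j$ is
converted to a nested term, in the manner of~\cite{FKN17}, using a symbol
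$\Ret_j:\STATE\Rightarrow\STATE$:
\[
\State_j(\vec x)\to\Ret_j(\Start_q(\vec x)),
\qquad
\Ret_j(\End(\vec x))\to\State_{j+1}(\vec x).
\]
The system $\cR_P$ is orthogonal and quasi-reductive, and we take it as the
semantics of $P$.

A \emph{configuration} is a term of sort $\STATE$. It has the form $w(t_0)$,
where the \emph{stack} $w$ is a possibly empty string of symbols $\Ret_j$, and
the \emph{core} $t_0$ is $\State_j(\vec e)$, $\End(\vec e)$, or a variable. If
the core is not a variable, then its root symbol and $w$ form the \emph{shape}
of the configuration.

\section{Proof Tableaux with Contracts}
\label{sec:hoare}

In this section, we extend proof tableaux by the usual treatment of calls.

Assertions are constraints over $\vec x$ and a tuple $\vec a$ of \emph{logical
variables}, which do not occur in the program. A proof tableau~\cite{MN18}
surrounds every command with assertions according to the rules of Hoare logic,
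and of two adjacent assertions the first implies the second.

A \emph{tableau with contracts} for $P$ gives every procedure $p$ a contract
$(\varphi_p,\psi_p)$ and a tableau for its body that begins with $\varphi_p$ and
ends with $\psi_p$. A fragment $@\alpha;\ \Call q;\ @\beta$ comes with integer
terms $\vec b(\vec a,\vec x)$ that instantiate the logical variables of $q$,
such that
\[
\alpha(\vec a,\vec x)\Rightarrow\varphi_q(\vec b(\vec a,\vec x),\vec x)
\quad\text{and}\quad
\alpha(\vec a,\vec u)\land\psi_q(\vec b(\vec a,\vec u),\vec x)
\Rightarrow\beta(\vec a,\vec x)
\]
are valid. This is the rule of adaptation~\cite{Hoa71} with an explicit
instantiation.

Let $I_j$ be the assertion immediately before line $j$. We only use the
following immediate consequences of the definition.
\begin{itemize}
\item[(T1)] If $j$ is the first line of $p$, then $\varphi_p\Rightarrow I_j$ is
valid. If $j$ is its last line, then $I_j=\psi_p$.
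\item[(T2)] For every rule~\eqref{eq:edge}, the formula
$I_j\land\chi\Rightarrow I_{j'}(\vec a,\vec e)$ is valid.
\item[(T3)] For a call on line $j$, the two implications above are valid with
$\alpha=I_j$ and $\beta=I_{j+1}$.
\end{itemize}

\section{Rewriting Induction and Its Width}
\label{sec:ri}

In this section, we describe the proof system to which the bounds apply.

An \emph{instance} of an equation $s\approx t\Con{\varphi}$ is a pair
$(s\gamma,t\gamma)$ where $\gamma$ respects $\varphi$ and maps all variables to
ground constructor terms. The equation is an \emph{inductive theorem} of $\cR$
if the two sides of each instance are $\cR$-convertible. An inference step
$(\cE,\cH)\RI(\cE',\cH')$ removes one equation $s\approx t\Con{\varphi}$, read
in either direction, from $\cE$ by one of the following
rules~\cite{FKN17,MN18}.
\begin{description}
\item[\CaseSplitting] chooses a subterm of $s$ consisting of a defined symbol
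applied to constructor terms. For each rule of $\cR$ whose left-hand side
unifies with it, the equation is instantiated by the most general unifier,
strengthened by the constraint of the rule, and rewritten by the rule. All
results are added.
\item[\Expansion] does the same, and adds the \emph{hypothesis}
$s\to t\Con{\varphi}$ to $\cH$.
\item[\Simplification] adds the result of one step of $\cR\cup\cH$ on the
equation, which is regarded as a single constrained term.
\item[\Deletion] applies if $s=t$ or $\varphi$ is unsatisfiable, and adds
nothing.
\item[\Generalization] adds an equation $s'\approx t'\Con{\varphi'}$ such that,
for every $\gamma$ respecting $\varphi$, we have
$(s\gamma,t\gamma)=(s'\sigma,t'\sigma)$ for some $\sigma$ respecting $\varphi'$.
\end{description}
The last rule is the strong version of~\cite{FKN17}, which can replace subterms
by variables. Our upper bounds only use the version of~\cite{MN18}, which
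replaces $\varphi$ by a constraint that it implies.

A sequence $(\cE,\emptyset)\RI\cdots\RI(\emptyset,\cH)$ is \emph{valid} if
$\cR\cup\cH$ terminates. It is a sequence \emph{for} an equation $e$ if
$e\in\cE$. The other members of $\cE$ are \emph{lemma equations}, and they may
be chosen freely.

\begin{theorem}[\cite{FKN17,MN18}]
\label{thm:sound}
If $\cR$ is quasi-reductive, then all initial equations of a valid sequence are
inductive theorems of $\cR$.
\end{theorem}

The same follows for every equation occurring later in the sequence: we can add
it to the initial set and leave it untouched until its first occurrence.

We also use the following standard property of the first three rules, for
quasi-reductive $\cR$.
\begin{itemize}
\item[(I)] For every instance $(s,t)$ of the removed equation, up to exchanging
the sides, there is a step $s\to_{\cR\cup\cH}s'$ such that $(s',t)$ is an
instance of an added equation. For \Expansion, this is a step of $\cR$ on the
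side that becomes the left-hand side of the hypothesis.
\end{itemize}

Let $(\varphi,\psi)$ be the contract of the main procedure.
Following~\cite{MN18}, we express it by the rules
\begin{equation}
\Chk(\vec a,\End(\vec x))\to\true\Con{\psi},
\qquad
\Chk(\vec a,\End(\vec x))\to\false\Con{\neg\psi}
\label{eq:chk}
\end{equation}
and by the equation $e_P$, which is
$\Chk(\vec a,\Start(\vec x))\approx\true\Con{\varphi}$. A proof may want more
symbols of this kind, for example one for each contract or assertion. We admit
them as follows.

\begin{definition}
\label{def:checking}
A \emph{checking system} is a finite, confluent, terminating, and
quasi-reductive LCTRS $\cR=\cR_P\cup\cA$ such that
\begin{itemize}
\item $\cA$ contains the rules~\eqref{eq:chk}, and all new symbols are defined
symbols with result sort $\BOOL$,
\item the rules of $\cA$ define new symbols and contain no defined symbol
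$\State_j$ or $\Ret_j$, and
\item for every new symbol $f$ with exactly one argument of sort $\STATE$, and
all values for its other arguments, the set
$\{\vec v\mid f(\ldots,\End(\vec v),\ldots)\to_\cR^*\true\}$ is defined by a
constraint.
\end{itemize}
\end{definition}

For a checking system, $t\nf$ is the normal form of a ground term $t$, and
$\sigma\nf$ is obtained from a ground substitution $\sigma$ by normalizing its
images. Terms of sort $\INT$ contain only theory symbols and variables. If
$\ell\approx r\Con{\chi}$ is an inductive theorem, then
$(\ell\sigma)\nf=(r\sigma)\nf$ for \emph{every} ground $\sigma$ respecting
$\chi$, as is seen by passing to $\sigma\nf$.

\begin{definition}
The \emph{width} of a term is the number of occurrences of maximal
configurations in it. An inference sequence has \emph{width $m$} if both sides
of every equation occurring in it have width at most $m$.
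\end{definition}

For example, the equations $\Ret_3(\Ret_4(y))\approx\Ret_3(y)$ and
$(x<0\lor\Chk(\Ret_3(y)))\approx\Chk(y)$ may occur in a sequence of width one.
The term $\Chk(y)\lor\Chk(\Ret_3(y))$ has width two.

\section{Lower Bounds for Inference Sequences of Width One}
\label{sec:lower}

In this section, we present the programs and explain the obstacle, and then we
prove that no lemma equation of width one avoids it.

\subsection{Overview}

The program variables are $n,x,i,z_1,z_2,z_3$, and there are no logical
variables. Let $h(i)$ be an integer term in the single variable $i$ with
$h(i)\ge1$ for all $i\ge0$. The main example is $h(i)=i+1$. Put
\[
\Delta(x)=\sum_{0\le i<x}h(i).
\]
For $c=1,2,3$, let $\Add_c$ abbreviate
\[
i:=0;\ \mathbf{while}\,(x>i)\,\{\,z_c:=z_c+h(i);\ i:=i+1\,\},
\]
and let $g$ be the procedure with body $\Add_1;\ \Add_2;\ \Add_3;\ i:=0$.

The program $\Prec$ consists of $g$ and the following main procedure
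$\mathit{rec}$:
\[
\begin{array}{r@{\qquad}l}
1&\mathbf{if}\,(n>0)\,\{\\
2&\quad n:=n-1;\\
3&\quad\Call\mathit{rec};\\
4&\quad\Call g;\\
5&\}\,\mathbf{else}\,\{\\
6,7,8&\quad z_1:=0;\ z_2:=0;\ z_3:=0;\\
9&\}
\end{array}
\]
For $k\ge1$, the program $P_k$ consists of $p_0=g$ and procedures
$p_1,\ldots,p_k$, where $p_m$ has the body $\Call p_{m-1};\ \Call p_{m-1}$ and
$p_k$ is the main procedure.

Every procedure receives the contract $(z_1\ge0,\ z_1\ge0)$ and every loop the
invariant $z_1\ge0\land i\ge0$. Filling in the remaining assertions gives
tableaux with contracts, with $O(k)$ lines for $P_k$. For $h(i)=i+1$ they lie in
linear arithmetic. In both cases, $e_P$ is
\[
\Chk(\Start(n,x,i,z_1,z_2,z_3))\approx\true\Con{z_1\ge0}.
\]

The LCTRSs of these programs terminate. Indeed, execution halts from every line
and all values: each loop decreases $x-i$, the procedure $p_m$ calls only
$p_{m-1}$, and a run from line~1 reaches line~3 only after decreasing a positive
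$n$. Hence execution halts with any finite stack. A configuration has at most
one redex other than calculations, so an infinite reduction would give an
infinite execution.

Let us try the method of~\cite{MN18} on $\Prec$. We obtain a hypothesis with
left-hand side $\Chk(\State_1(\vec x))$ and later reach the term
$\Chk(\Ret_3(\State_1(\vec x)))$, to which the hypothesis does not apply. A
further hypothesis for this term leads to the same problem with a longer stack.
A lemma could instead evaluate the call, or absorb $\Ret_3$ into the check. We
will see that both options require constraints that express $\Delta$.

The proof colours some terms red so that the two sides of an instance of $e_P$
get different colours, and shows that RI cannot connect the colours. The three
accumulators deal with lemmas that jump from the middle of one loop to the
middle of another: at least one loop is then interrupted at neither end.

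\subsection{Formalization}

Throughout this subsection, $P$ is $\Prec$ or $P_k$, the LCTRS
$\cR=\cR_P\cup\cA$ is a checking system, and we assume that
\begin{equation}
\text{$\Delta$ is not $\exists$-definable.}
\tag{$*$}\label{eq:undef}
\end{equation}
A \emph{partial definition} is an existentially quantified constraint
$\delta(x,u)$ that implies $u=\Delta(x)$. Given finitely many partial
definitions, there is an $x_0\ge1$ that none of them \emph{covers}, that is,
$\delta(x_0,u)$ is false for each of them and all $u$. Otherwise their
disjunction with $x\le0\land u=0$ would contradict~\eqref{eq:undef}.

The procedure $g$ computes the function
\[
G(n,x,i,z_1,z_2,z_3)=(n,x,0,z_1+\Delta(x),z_2+\Delta(x),z_3+\Delta(x)),
\]
which permutes the set $V$ of tuples with $i=0$. Each symbol $\Ret_j$ has a
\emph{weight} $m$ such that $\Ret_j(\End(\vec v))\nf=\End(G^m(\vec v))$. In
$\Prec$, the weights of $\Ret_3$ and $\Ret_4$ are $1$ and $0$. For the two calls
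in $p_m$, they are $2^{m-1}$ and $0$. We write $|w|$ for the total weight of a
stack $w$.

The \emph{level} $\lambda(t)$ of a ground configuration $t$ is the number of
calls of $g$ made in evaluating it. Thus $\lambda(w(t))=|w|+\lambda(t)$. A
configuration is \emph{descending} if $P=\Prec$ and its core is at line 1, 2,
or~3.

\begin{lemma}
\label{lem:values}
Let $t$ be a ground configuration with stack $w$ whose integer arguments have
the values $n,x,i,z_1,z_2,z_3$. The $x$-component of $t\nf$ is $x$, and the
following hold.
\begin{itemize}
\item[(a)] If $t$ is descending, then $\lambda(t)-|w|$ is $\max(n,0)$,
$\max(n,1)$, or $\max(n,0)+1$ at line 1, 2, or 3, respectively. Each
$z_c$-component of $t\nf$ is $\lambda(t)\Delta(x)$.
\item[(b)] Otherwise, $\lambda(t)$ depends only on the shape of $t$. If moreover
the core is not at a line of $\Add_c$, then the $z_c$-component of $t\nf$ is
$\varepsilon z_c+\mu\Delta(x)$, where $\varepsilon\in\{0,1\}$ and
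$\mu\in\{\lambda(t),\lambda(t)+1\}$ depend only on $c$ and the shape. For $P_k$,
we have $\varepsilon=1$.
\end{itemize}
\end{lemma}
\begin{proof}
No command changes $x$, and each call of $g$ adds $\Delta(x)$ to every $z_c$.
In (a), the recursion reaches lines 6--8 before any call of $g$, and counting
the recursive calls gives the levels. In (b), line~1 is never reached, so the
number of calls does not depend on the values. Apart from the calls of $g$, only
two things can affect $z_c$. One is a reset still ahead on lines 6--8, which
precedes all those calls. The other is one complete run of $\Add_c$, if the core
is in $g$ before $\Add_c$.
\end{proof}

A ground term of sort $\BOOL$ and width exactly one is uniquely $C[t]$ with $t$
a maximal configuration. Define $\theta_C(\vec v)=C[\End(\vec v)]\nf$. The
symbol directly above the hole is a new symbol, and the rest of $C$ acts on its
result as the identity, as negation, or as a constant. Hence $\theta_C$ is
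defined by a constraint. We call $C$ \emph{faithful} if the restriction of
$\theta_C$ to $V$ is the predicate $z_1\ge0$ or the predicate $z_1<0$. In that
case no $\theta_C\circ G^m$ is constant.

\begin{lemma}
\label{lem:faithful}
Suppose that $C[w(\End(\vec v))]\nf=C'[w'(\End(\vec v))]\nf$ for all $\vec v$.
If $C$ is faithful, then $C'$ is faithful and $|w|=|w'|$.
\end{lemma}
\begin{proof}
Let $m=|w|-|w'|$. Since $G$ permutes $V$, we have
$\theta_{C'}=\theta_C\circ G^m$ on $V$. This is the predicate
$z_1+m\Delta(x)\ge0$ or its negation. If $m\ne0$, then the constraint
\[
\theta_{C'}(0,x,0,-mu,0,0)\ne\theta_{C'}(0,x,0,-mu-1,0,0)
\]
holds exactly when $u=\Delta(x)$, contradicting~\eqref{eq:undef}. So $m=0$, and
$\theta_{C'}=\theta_C$ on $V$.
\end{proof}

Now fix a valid sequence of width one for $e_P$, with final set of hypotheses
$\cH$. Let $S$ be the set of shapes of the maximal configurations in instances
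of its equations of sort $\BOOL$. Each equation contributes at most two shapes,
since a variable of sort $\STATE$ is always instantiated by a term
$\End(\vec v)$. A \emph{jump} is a rule of sort $\STATE$ in $\cR_P\cup\cH$ that
has no variable of sort $\STATE$. By Theorem~\ref{thm:sound} and the remark
after it, all equations of the sequence are inductive theorems, and ground
steps of $\cR\cup\cH$ preserve $\cR$-normal forms.

\begin{definition}
A set $M$ of ground configurations is a \emph{cut} if all of the following hold:
\begin{itemize}
\item[(C1)] $M$ contains some $\Start(\vec v)$ whose values satisfy $z_1\ge0$,
and it contains no term $\End(\vec e)$,
\item[(C2)] membership in $M$ depends only on the weight of the stack, the root
symbol of the core, and the values of the integer arguments, and
\item[(C3)] if a jump rewrites $t$ to $t'$ and both have shapes in $S$, then
$t\in M$ iff $t'\in M$.
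\end{itemize}
\end{definition}

We will show that no cut exists. For the next two lemmas, suppose that $M$ is a
cut. A ground term of sort $\BOOL$ and width at most one is \emph{red} if it is
$C[t]$ with $C$ faithful and $t\in M$, and \emph{white} otherwise. A pair of
such terms is \emph{mixed} if their colours differ. By (C2), the colour does not
change when a subterm without configurations is replaced by another such term
with the same normal form.

The first lemma deals with equations that are instantiated by unevaluated terms.

\begin{lemma}
\label{lem:normalize}
Let $\ell\approx r\Con{\chi}$ be an inductive theorem and $\sigma$ a ground
substitution respecting $\chi$ such that $(\ell\sigma,r\sigma)$ is mixed. Then
\begin{itemize}
\item[(a)] $y\sigma$ contains no configuration if $y$ occurs in both $\ell$ and
$r$, and
\item[(b)] $(\ell(\sigma\nf),r(\sigma\nf))$ is mixed.
\end{itemize}
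\end{lemma}
\begin{proof}
(a) Suppose that $y\sigma$ contains a configuration, with core $t_0$. Then $y$
does not occur in $\chi$, and by the bound on the width it occurs exactly once
in each of $\ell$ and $r$. So $\ell\sigma=C[w(t_0)]$ and $r\sigma=C'[w'(t_0)]$.
Replacing $t_0$ by any $\End(\vec v)$ inside $y\sigma$ gives another
substitution respecting $\chi$. Hence the premise of Lemma~\ref{lem:faithful}
holds. One of the two terms is red, so both contexts are faithful and
$|w|=|w'|$. By (C2), both terms are red, a contradiction.

(b) By symmetry, it suffices to show that $\ell\sigma$ and $\ell(\sigma\nf)$
have the same colour. This is clear if $\sigma$ puts no configuration into
$\ell$. Otherwise, there is a unique variable $y$ of $\ell$ such that $y\sigma$
contains a configuration. It occurs neither in $\chi$ nor, by (a), in $r$. Hence
$(\ell\sigma)\nf$ does not change when $y\sigma$ is changed. Writing
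$\ell\sigma=C[w(t_0)]$ with core $t_0$, we see that $\theta_C\circ G^{|w|}$ is
constant, so $\ell\sigma$ is white. If $y$ has sort $\STATE$, the same argument
applies to $\sigma\nf$. If $y$ has sort $\BOOL$, then $\ell(\sigma\nf)$ contains
no configuration. In both cases $\ell(\sigma\nf)$ is white.
\end{proof}

A \emph{crossing} is a mixed pair $(\ell\gamma,r\gamma)$ where $\gamma$ is a
ground constructor substitution respecting a hypothesis $\ell\to r\Con{\chi}$ in
$\cH$. Let $\succ$ be the transitive closure of the union of $\to_{\cR\cup\cH}$
and the proper superterm relation. It is well-founded because $\cR\cup\cH$
terminates.

\begin{lemma}
\label{lem:step}
Let $s$ and $s'$ be sides of instances of equations in the sequence, such that
$(s,s')$ is mixed and $s\to_{\cR\cup\cH}s'$. Then this is not a step of $\cR$,
and there is a crossing $(l,l')$ with $s\succeq l$.
\end{lemma}
\begin{proof}
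Write $s=D[\ell\sigma]$ and $s'=D[r\sigma]$ for the applied rule
$\ell\to r\Con{\chi}$. At least one of $\ell\sigma$ and $r\sigma$ contains a
configuration, because the colour changes. In particular, the step is not a
calculation.

Suppose that the rule has sort $\STATE$. By (C3), it is not a jump, so it has a
variable $y$ of sort $\STATE$. There are no values of that sort, so $y$ occurs
in $\ell$. Thus $\ell=w(y)$. Since $G^{|w|}$ is not constant, $y$ also occurs in
$r$. This contradicts Lemma~\ref{lem:normalize}(a) for the inductive theorem
$D[\ell]\approx D[r]\Con{\chi}$.

So the rule has sort $\BOOL$, and $D$ contains no configuration by the bound on
the width. The context $D$ does not act as a constant, since $s$ or $s'$ is red.
It therefore acts as the identity or as negation, and preserves colours. Hence
$(\ell\sigma,r\sigma)$ is mixed, and by Lemma~\ref{lem:normalize}(b) so is
$(\ell(\sigma\nf),r(\sigma\nf))$. If the rule were in $\cA$, every configuration
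in this pair would have the form $\End(\vec e)$, and both terms would be white
by (C1). Thus the pair is a crossing, and $s\succeq\ell(\sigma\nf)$.
\end{proof}

\begin{lemma}
\label{lem:nocut}
There is no cut.
\end{lemma}
\begin{proof}
Suppose that there is one. We claim that for every mixed instance $(s,t)$ of an
equation in the sequence, there is a crossing $(l,l')$ with $s\succeq l$ or
$t\succeq l$. We use backward induction along the sequence, whose last set of
equations is empty. Consider the step that removes the equation.
\begin{itemize}
\item It is not \Deletion, since $s\ne t$.
\item If it is \Generalization, then Lemma~\ref{lem:normalize}(b) gives a mixed
instance $(s',t')$ of the added equation with $s\to_\cR^*s'$ and
$t\to_\cR^*t'$. The induction hypothesis applies.
\item Otherwise, (I) gives a step $s\to_{\cR\cup\cH}s'$, up to symmetry. If the
step changes the colour, we use Lemma~\ref{lem:step}. If not, we apply the
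induction hypothesis to $(s',t)$.
\end{itemize}

By (C1), $e_P$ has a mixed instance, so a crossing exists. Choose a crossing
$(l,l')$ with $l$ minimal for $\succ$. It is an instance of an equation to which
\Expansion{} was applied. By (I), there is a step $l\to_\cR s$ such that
$(s,l')$ is an instance of an added equation. By Lemma~\ref{lem:step}, $s$ has
the colour of $l$, so $(s,l')$ is mixed. Since $l\succ s$ and $l\succ l'$, the
claim gives a crossing that contradicts minimality.
\end{proof}

It remains to construct cuts. For a side $t$ of a jump, let $t.x$ and $t.z_c$
denote the argument terms of its core at the positions of $x$ and $z_c$.

\begin{theorem}
\label{thm:rec}
If $\Delta$ is not $\exists$-definable, then no checking system for $\Prec$ has
a valid inference sequence of width one for $e_{\Prec}$.
\end{theorem}
\begin{proof}
Suppose that there is such a sequence. Choose $K\ge0$ such that every stack in
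$S$ has weight at most $K$, and every non-descending side of a jump has level
less than $K$. Put $N=2K+1$.

Consider a jump with constraint $\chi$, one descending side $t$, and one
non-descending side $t'$, in either order. Choose $c$ such that the core of $t'$
is not in $\Add_c$, and take $\varepsilon$ and $\mu\le K$ from
Lemma~\ref{lem:values}(b). Both sides have the same normal form whenever $\chi$
holds, so $\chi$ implies
\[
t.x=t'.x
\quad\text{and}\quad
\lambda(t)\,\Delta(t.x)=\varepsilon\cdot t'.z_c+\mu\,\Delta(t.x).
\]
For each integer $m$ with $K<m\le N$, the condition $\lambda(t)=m$ is a
constraint by Lemma~\ref{lem:values}(a). Hence
\[
\chi\ \land\ \lambda(t)=m\ \land\ x=t.x\ \land\
(m-\mu)u=\varepsilon\cdot t'.z_c,
\]
with the variables of the jump renamed apart and existentially quantified, is a
partial definition. Choose $x_0\ge1$ covered by none of these finitely many
partial definitions.

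Let $M$ be the set of descending ground configurations of level $N$ whose
$x$-argument has the value $x_0$. It contains $\Start(N,x_0,0,0,0,0)$, and it
satisfies (C1) and (C2). For (C3), let $t_1,t_2$ be the two sides, in either
order, of a jump under a ground substitution respecting it. Suppose that
$w(t_1)\in M$ has its shape in $S$. Then $|w|\le K$, so $K<\lambda(t_1)\le N$.
By the choice of $x_0$, the configuration $t_2$ is descending too. From
$t_1\nf=t_2\nf$, we see that $t_2$ has the $x$-value $x_0$ and that
$\lambda(t_1)\Delta(x_0)=\lambda(t_2)\Delta(x_0)$. Since $\Delta(x_0)\ge1$, the
levels agree and $w(t_2)\in M$. Thus $M$ is a cut, contradicting
Lemma~\ref{lem:nocut}.
\end{proof}

\begin{theorem}
\label{thm:exp}
If $\Delta$ is not $\exists$-definable, then over every checking system for
$P_k$, every valid inference sequence of width one for $e_{P_k}$ has at least
$2^{k-1}$ steps.
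\end{theorem}
\begin{proof}
Suppose that there are $L<2^{k-1}$ steps. Every equation in the sequence is
removed by some step, so $|S|\le2L<2^k$. Levels depend only on shapes, and hence
some $d\in\{0,\ldots,2^k-1\}$ is not the level of any shape in $S$.

Call a jump $t\to t'\Con{\chi}$ \emph{long} if the levels of its sides differ by
at least two. For a long jump, choose $c\in\{1,2,3\}$ such that neither core is
in $\Add_c$. Lemma~\ref{lem:values}(b) gives numbers $\mu$ for $t$ and $\mu'$
for $t'$, and $\mu\ne\mu'$. Comparing normal forms shows that
\[
\chi\ \land\ x=t.x\ \land\ (\mu-\mu')u=t'.z_c-t.z_c,
\]
quantified as in the previous proof, is a partial definition. Choose $x_0\ge1$
covered by none of these. Then no long jump applies to a configuration with the
$x$-value $x_0$.

Let $M$ be the set of ground configurations with $x$-value $x_0$ and level
greater than $d$. It satisfies (C2). It satisfies (C1) because $\Start$ has
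level $2^k$ and $\End$ has level $0$. A jump preserves the $x$-value, and at the
value $x_0$ it changes the level by at most one. If both configurations have
shapes in $S$, then neither level is $d$, so both levels lie on the same side of
$d$. This proves (C3), contradicting Lemma~\ref{lem:nocut}.
\end{proof}

\subsection{Theories to Which the Bounds Apply}

The assumption~\eqref{eq:undef} can be met in two general situations.

\begin{corollary}
\label{cor:theories}
The conclusions of Theorems~\ref{thm:rec} and~\ref{thm:exp} hold
\begin{itemize}
\item[(a)] for $h(i)=i+1$, in every theory in which satisfiability of
constraints is decidable, and
\item[(b)] in the extension of any given theory by a new symbol $h$, for a
suitable interpretation $h:\mathbb Z\to\{1,2\}$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) We have $x^2=2\Delta(|x|)-|x|$ and $2xy=(x+y)^2-x^2-y^2$. So an existential
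definition of $\Delta$ gives one of multiplication. Solvability of Diophantine
equations, which is undecidable~\cite{Mat70}, would then reduce to
satisfiability of constraints.

(b) Enumerate the existential formulas $\delta(x,u)$ of the extended signature.
We fix finitely many values of $h$ at a time so as to defeat each formula. Let
$F$ be the set of arguments fixed so far, let $\delta$ have $m$ occurrences of
$h$, and take $x>|F|+m$. If $\delta(x,\Delta(x))$ is false for every completion
of $h$, nothing needs to be done. Otherwise, take a completion for which it is
true, let $u$ be its value of $\Delta(x)$, and choose witnesses for the
quantifiers. Evaluating the formula reads at most $m$ values of $h$. So some
argument in $[0,x)$ is neither read nor in $F$. Change the value there, and fix
the resulting values on $[0,x)$ and on all arguments that were read. In every
later completion, $\delta(x,u)$ is true and $u\ne\Delta(x)$. At the end, give
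the value $1$ to all arguments that were never fixed.
\end{proof}

\section{Transforming Tableaux with Contracts into Sequences of Width Two}
\label{sec:upper}

In this section, we show that a second configuration removes both lower bounds.
We begin with $\Prec$ and then treat arbitrary programs.

\subsection{Overview}

The attempt in Section~\ref{sec:lower} stopped at
$\Chk(\Ret_3(\State_1(\vec x)))$. The tableau tells us that $\Chk(y)$ implies
$\Chk(\Ret_3(y))$. An implication from $A$ to $B$ is equivalent to the identity
$B=A\lor B$, but orienting this identity from left to right does not terminate.
We therefore use a copy $\Chk'$ of $\Chk$ for which there are no hypotheses:
\[
\Chk(\Ret_3(y))\approx\Or(\Chk(y),\Chk'(\Ret_3(y))).
\]
The first argument of $\Or$ exposes the call to the induction hypothesis. The
second makes the equation true for results that violate the contract. The
equation can then be proved by looking only at the code after the call.
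Expressing contracts through Boolean functions has precedents outside RI; see,
e.g.,~\cite{MPJM26}. The point here is to keep the hypotheses terminating.

\subsection{Formalization}

Let $P$ be any program with a tableau with contracts. For each procedure $p$,
let $\cA$ define two symbols $\Chk_p$ and $\Chk'_p$, each by the
rules~\eqref{eq:chk} with $\psi_p$ in place of $\psi$. For the main procedure,
$\Chk_p$ is $\Chk$. Let $\cA$ also contain
\[
\Or(\true,\xi)\to\true,\qquad\Or(\false,\xi)\to\xi.
\]
The system $\cR=\cR_P\cup\cA$ is orthogonal and quasi-reductive. For each
procedure $p$, we use the following lemma equations:
\begin{align*}
(A_j)\quad&\Chk_p(\vec a,\State_j(\vec x))\approx\true\Con{I_j},\\
(B_j)\quad&\Chk_p(\vec a,\Ret_j(y))\approx
 \Or\bigl(\Chk_q(\vec a\,',y),\Chk'_p(\vec a,\Ret_j(y))\bigr)
 \Con{I_j(\vec a,\vec u)\land\vec a\,'=\vec b(\vec a,\vec u)},\\
(C_p)\quad&\Chk_p(\vec a,y)\approx\Chk'_p(\vec a,y).
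\end{align*}
There is an equation $(A_j)$ for each line $j$ of $p$ other than the last, and
an equation $(B_j)$ for each line $j$ of $p$ that calls a procedure $q$ with
instantiation $\vec b$. We tacitly add a conjunct $v=v$ for each integer
variable $v$, so that all of them occur in the constraint. Let $\cE$ consist of
these equations and $e_P$. Let $\cH$ consist of the lemma equations oriented
from left to right.

\begin{lemma}
\label{lem:sequence}
There is an inference sequence $(\cE,\emptyset)\RI\cdots\RI(\emptyset,\cH)$ of
width two whose length is linear in the size of $P$.
\end{lemma}
\begin{proof}
First apply \Expansion{} to each lemma equation: to $(A_j)$ at
$\State_j(\vec x)$, to $(B_j)$ at $\Ret_j(y)$ on the left, and to $(C_p)$ at the
root on the left. All of $\cH$ is now available. Consequently:
\begin{itemize}
\item[($\dagger$)] For a line $j$ of $p$, a term
$\Chk_p(\vec a,\State_j(\vec x))$, whose integer arguments are values or
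variables of the current constraint, simplifies to $\true$ if that constraint
implies $I_j(\vec a,\vec x)$.
\end{itemize}
This uses $(A_j)$, or the first rule of $\Chk_p$ if $j$ is the last line. We now
make the two sides of each remaining equation identical and apply \Deletion.
\begin{itemize}
\item (the equation $e_P$) Add the conjuncts $v=v$ by \Generalization, and use
(T1) and ($\dagger$).

\item (results of $(A_j)$, not a call) Each has the form
$\Chk_p(\vec a,\State_{j'}(\vec e))\approx\true\Con{I_j\land\chi}$. Calculation
steps replace the compound terms in $\vec e$ by variables constrained to equal
them. Then use (T2) and ($\dagger$).

\item (the result of $(A_j)$, a call) It is
$\Chk_p(\vec a,\Ret_j(\Start_q(\vec x)))\approx\true\Con{I_j}$. Name
$\vec b(\vec a,\vec x)$ by fresh variables $\vec a\,'$, and apply $(B_j)$ with
$\vec u\mapsto\vec x$. The left-hand side becomes
\[
\Or\bigl(\Chk_q(\vec a\,',\Start_q(\vec x)),\
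\Chk'_p(\vec a,\Ret_j(\Start_q(\vec x)))\bigr).
\]
By (T3), (T1), and ($\dagger$), the first argument simplifies to $\true$, and
then so does the whole term.

\item (the result of $(B_j)$) It has the constraint of $(B_j)$ and reads
\[
\Chk_p(\vec a,\State_{j+1}(\vec x))\approx
\Or\bigl(\Chk_q(\vec a\,',\End(\vec x)),\
\Chk'_p(\vec a,\Ret_j(\End(\vec x)))\bigr).
\]
Add $\vec x=\vec x$ by \Generalization, and apply \CaseSplitting{} to the first
argument of $\Or$. In the case $\psi_q(\vec a\,',\vec x)$, the right-hand side
simplifies to $\true$, and so does the left-hand side by (T3) and ($\dagger$).
In the other case, the right-hand side simplifies to
$\Chk'_p(\vec a,\State_{j+1}(\vec x))$, and so does the left-hand side by
$(C_p)$.

\item (results of $(C_p)$) They equate $\Chk'_p(\vec a,\End(\vec x))$ with
$\true$ under $\psi_p$, and with $\false$ under $\neg\psi_p$. Apply the
corresponding rule of $\Chk'_p$.
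\end{itemize}
All sides have width at most two. Each line costs a bounded number of steps,
plus one for each operator in its assignment.
\end{proof}

\begin{lemma}
\label{lem:termination}
If $\cR_P$ terminates, then $\cR\cup\cH$ terminates.
\end{lemma}
\begin{proof}
Terms of sort $\INT$ or $\STATE$ are rewritten only by $\cR_P$ and
calculations. Order configurations by the transitive closure of the union of
$\to_{\cR_P}$ and the proper superterm relation. This order is well-founded.

To a term of sort $\BOOL$, assign the multiset with a pair $(t,1)$ for each
occurrence of a subterm $\Chk_p(\vec e,t)$ and a pair $(t,0)$ for each
occurrence of a subterm $\Chk'_p(\vec e,t)$. Compare pairs lexicographically. A
step inside a configuration decreases one pair. The rules $(A_j)$ and the rules
defining $\Chk_p$ and $\Chk'_p$ remove a pair. The rule $(B_j)$ replaces
$(\Ret_j(t),1)$ by the smaller pairs $(t,1)$ and $(\Ret_j(t),0)$, and $(C_p)$
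replaces $(t,1)$ by $(t,0)$. All these steps decrease the multiset.

The other steps are $\Or$-steps and calculations outside configurations. They do
not increase the multiset, and they decrease the number of occurrences of
function symbols that are not values.
\end{proof}

These two lemmas extend the main theorem of~\cite{MN18} to recursive procedures.

\begin{theorem}
\label{thm:upper}
Let $P$ have a tableau with contracts, and let $\cR_P$ terminate. Then some
checking system has a valid inference sequence for $e_P$ of width two and of
length linear in the size of $P$. Moreover, $P$ is totally correct with respect
to the contract of its main procedure.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:termination}, $\cR$ is a checking system and the sequence of
Lemma~\ref{lem:sequence} is valid. By Theorem~\ref{thm:sound}, $e_P$ is an
inductive theorem. Every initial state satisfying the pre-condition reduces to
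some $\End(\vec v)$. By confluence, checking this term gives $\true$, so it
satisfies the post-condition.
\end{proof}

Finally, we compare the two widths on the programs of Section~\ref{sec:lower}.

\begin{corollary}
Fix a theory with decidable constraint satisfiability, let $h(i)=i+1$, and
minimize over all checking systems. The length of a shortest valid inference
sequence for $e_P$ is as follows:
\[
\begin{array}{l|cc}
&\text{width one}&\text{width two}\\\hline
P_k&\Theta(2^k)&O(k)\\
\Prec&\text{no sequence}&O(1)
\end{array}
\]
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:theories} and Theorem~\ref{thm:upper}, only the upper
bound for $P_k$ at width one remains. The call tree of $P_k$ has $2^{k+1}-1$
nodes, each determining a stack $w$ and a procedure of bounded size. For each
node and each line $j$ of its procedure, take the lemma equation
$\Chk(w(\State_j(\vec x)))\approx\true\Con{I_j}$, omitting the last line of the
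root. Apply \Expansion{} to all of them. By (T1)--(T3), and because every
contract is $(z_1\ge0,\ z_1\ge0)$, each result simplifies to
$\true\approx\true$ in a bounded number of steps, using one of the hypotheses or
the first rule of $\Chk$. The equation $e_P$ is treated as in
Lemma~\ref{lem:sequence}. Each hypothesis removes a pair from the multiset in
the proof of Lemma~\ref{lem:termination}, so the sequence is valid.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Width one is enough to transform the tableaux of \emph{while}
programs~\cite{MN18}. We have shown that, for checking systems over a decidable
theory, it can force an exponential blow-up once procedures are present, and can
fail altogether with recursion. At width two, the transformation again has
linear length, takes its constraints from the tableau, and needs no termination
argument beyond that for $\cR_P$. In particular, contracts can be handled
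without adding inference rules to RI.

The lower bounds depend on the stated setting. With $h(i)=i+1$, they do not
apply to a theory with multiplication, where $\Delta$ is definable; there we
needed the additional symbol of Corollary~\ref{cor:theories}(b). We also make no
claim about auxiliary symbols that return states or integers, about other
conversions of calls, or about the extended calculi
of~\cite{NN18,NNK26,HK26}.

For automation, the results say that a lemma generator producing only sequences
of width one must fail on $\Prec$ in this setting, whatever its strategy. The
equations $(B_j)$ provide a fixed template that suffices once the contracts and
assertions are known. It would be interesting to add this template to an RI
tool, and to determine whether the lower bounds persist under the weaker
ordering requirements of bounded RI~\cite{HK26}.

\end{document}
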